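\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\z}{\mathbf{z}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\tp}{^{\rm T}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{{\bf Remark}}

\begin{document}
\title{An Elementary Proof of the Variance Rate for Divide-and-Conquer
Information-Based Optimal Subdata Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information-based optimal subdata selection (IBOSS) fits a linear regression to the observations with extreme covariate values. Wang (2019) showed that running the selection separately on random blocks of the data preserves the variance rate of the slope estimators. That proof relies on limit theorems for extreme and intermediate order statistics. This paper gives a short, self-contained proof that uses none of them. The sum of squares of a covariate in the subdata is bounded below by half the sum of the squared ranges of disjoint groups, whose number and size do not depend on the number of blocks. A union bound and Markov's inequality then give the rate. The domain-of-attraction assumption and the separate growth conditions on the number of blocks are not needed. Wang's finite sample bounds follow from the same inequality.

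\medskip\noindent
{\bf Keywords:} Big data, D-optimality, Linear regression, Sample range, Subdata
\end{abstract}

\section{Introduction}

A data set that is too large for the available computer can be analyzed in pieces, with the results merged afterwards \citep{LinXi2011,ChenXie2014}, or it can be replaced by a small, well chosen subset. For linear regression, the subset may be drawn at random, for instance according to leverage scores \citep{Ma2015}, or chosen by optimal design criteria \citep{WYS2019,PronzatoWang2020,Yang2026}.

The IBOSS method of \citet{WYS2019} keeps the rows in both tails of each covariate. \citet{Wang2019} adapted it to data that do not fit in memory by applying it to each of $B$ blocks and pooling the selected rows. The main result of that paper, its Theorem~3, concerns random blocks. Under any one of five conditions, the variance of a slope estimator is $O_P\{p/(kL^2)\}$, where $p$ is the number of covariates, $k$ is the subdata size, and $L$ is the full data range of the covariate. This matches the rate known for undivided data.

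The only proof that we know is the original one. It bounds the variance through differences of order statistics and then determines the size of those order statistics. When a fixed number of rows is taken from each tail, it invokes Theorems 2.8.1 and 2.8.2 of \citet{Galambos1987}. When this number grows and the covariate is unbounded, it takes from the proof of Theorem~5 of \citet{WYS2019} the relative stability of the maximum and of intermediate order statistics, a subject studied by \citet{Hall1979}. A further hypothesis on $B$ matches the scale of a block with that of the full data.

Our proof does not estimate intermediate order statistics at all. If $r=k/(2p)$ rows are taken from each tail in total, we cut the blocks into $r$ groups of about $N/r$ rows, where $N$ is the full data size. The subdata have at least as much spread as one maximum and one minimum from each group. This removes $B$ from the problem, and it remains only to check that a group is unlikely to miss a tail entirely. The case of fixed $r$ becomes a deterministic inequality.

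Several ingredients are borrowed. The reduction of a slope variance to a sum of squares is that of \citet{WYS2019}, and \citet{Wang2019} already averages over identically distributed blocks. Estimating an order statistic by partitioning the index set is a standard device; see, for example, \citet{Gordon2012}. Our estimate of the full data maximum is an elementary form of the relative stability argument that goes back to \citet{Gnedenko1943}. We prove what we use from these sources.

Section~\ref{sec:framework} fixes the model and the selection rule. Section~\ref{sec:dc} describes the block version and states the three theorems of \citet{Wang2019}, with the same numbering and in slightly stronger form. Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:proofs} contains the proofs.

\section{IBOSS framework and selection rule}
\label{sec:framework}

The data consist of $N$ rows $(\z_i,y_i)$, with $\z_i=(z_{i1},\dots,z_{ip})\tp$ and
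\[
  y_i=\beta_0+\sum_{j=1}^p z_{ij}\beta_j+\varepsilon_i,\qquad i=1,\dots,N.
\]
Given the covariate matrix $\cz$, the errors are uncorrelated, with mean zero and variance $\sigma^2$. Write $z_{(1)j}\le\dots\le z_{(N)j}$ for the ordered values of covariate $j$, and $L_j=z_{(N)j}-z_{(1)j}$ for its range.

The IBOSS rule with $r$ rows per tail visits $j=1,\dots,p$ in turn. At step $j$ it selects, among the rows not yet selected, $r$ rows with the smallest and $r$ rows with the largest values of covariate $j$. Ties may be broken in any way that does not involve the responses.

Let $I$ be any set of $k$ rows chosen without reference to the responses. Let $\cx$ be its design matrix, including the intercept column, and let $\hat\beta_0,\dots,\hat\beta_p$ be its least squares estimators. Put
\[
  \bar z_j=\frac1k\sum_{i\in I}z_{ij},\qquad
  S_j=\sum_{i\in I}(z_{ij}-\bar z_j)^2 .
\]
Let $\bm R$ be the sample correlation matrix of the covariates in $I$, and let $\lambda$ be its smallest eigenvalue. We set $\lambda=0$ if some $S_j$ vanishes. The centered cross-product matrix is $\bm D\bm R\bm D$, where $\bm D=\mathrm{diag}(S_1^{1/2},\dots,S_p^{1/2})$. It is the Schur complement of the entry $k$ in $\cx\tp\cx$. Hence, for $\lambda>0$ and $j=1,\dots,p$,
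\begin{equation}\label{eq:ols}
  |\cx\tp\cx|=k\,|\bm R|\prod_{l=1}^pS_l,
  \qquad
  \Var(\hat\beta_j|\cz)=\frac{\sigma^2(\bm R^{-1})_{jj}}{S_j}
  \le\frac{\sigma^2}{\lambda S_j}.
\end{equation}
Any randomization used in choosing $I$ is conditioned on together with $\cz$.

\section{Divide-and-conquer IBOSS algorithm}
\label{sec:dc}

Let $k=2pr\le N$. As in \citet{Wang2019}, $r_B=r/B$ is a positive integer. Split the rows into $B$ blocks of sizes $n_b\in\{\lfloor N/B\rfloor,\lceil N/B\rceil\}$ and apply the IBOSS rule with $r_B$ rows per tail to each block. From now on, $I$ is the set of all $k$ rows selected in this way.

We use only one property of the algorithm.
\begin{itemize}
\item[(P)] For every block and every covariate, the $r_B$ largest and the $r_B$ smallest values in the block, counted with multiplicity, occur among the selected rows of that block.
\end{itemize}
Indeed, a row that is never selected was available at step $j$. Its value of covariate $j$ is therefore no larger than those of the $r_B$ rows taken from the upper tail at that step, and no smaller than those of the $r_B$ rows taken from the lower tail.

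\subsection{Theoretical properties}

The first two results hold for every data set and every such partition. Let $z_{b(i)j}$ be the $i$-th smallest value of covariate $j$ in block $b$, and define
\[
  T_j=\max\Bigg\{\sum_{b=1}^B\big(z_{b(n_b-r_B+1)j}-z_{b(r_B)j}\big)^2,\;
  \big(z_{(N-r_B+1)j}-z_{(r_B)j}\big)^2\Bigg\}.
\]
The information in the subdata is compared with $\zeta_N=4^{-p}k^{p+1}\prod_{j=1}^pL_j^2$, the D-optimality benchmark of \citet{WYS2019}.

\begin{theorem}\label{thm:det}
If $\lambda>0$, then
\[
  \frac{|\cx\tp\cx|}{\zeta_N}\ge\frac{\lambda^p}{(Bp)^p}\prod_{j=1}^p\frac{T_j}{L_j^2}.
\]
\end{theorem}

\begin{theorem}\label{thm:var}
If $\lambda>0$, then $\Var(\hat\beta_0|\cz)\ge\sigma^2/k$, and
\[
  \frac{4\sigma^2}{kL_j^2}\le\Var(\hat\beta_j|\cz)\le\frac{4pB\sigma^2}{k\lambda T_j},
  \qquad j=1,\dots,p.
\]
\end{theorem}

Keeping only the first entry of each $T_j$ gives the bounds called $C_R$ and $V_{aj}$ in \citet{Wang2019}. Keeping only the second gives $C_E$ and $V_{ej}$.

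We now state the main result. Let $F_j$ be the distribution function of covariate $j$, which does not depend on $N$, and let $F_j^{-1}(u)=\inf\{x:F_j(x)\ge u\}$. The quantities $r$, $B$ and $p$ may depend on $N$. For a fixed $\epsilon\in(0,1)$, consider the following conditions as $N\to\infty$:
\begin{align}
  \frac{r}{N\big[1-F_j\{(1-\epsilon)F_j^{-1}(1-N^{-1})\}\big]}&\to0,\label{eq:upper}\\
  \frac{r}{NF_j\{(1-\epsilon)F_j^{-1}(N^{-1})\}}&\to0.\label{eq:lower}
\end{align}

\begin{theorem}\label{thm:main}
Let $\z_1,\dots,\z_N$ be independent and identically distributed, let the partition be independent of the data, and suppose that $1/\lambda=O_P(1)$. Fix $j$ and $\epsilon\in(0,1)$. Then
\[
  \Var(\hat\beta_j|\cz)=O_P\bigg\{\frac{p}{k(z_{(N)j}-z_{(1)j})^2}\bigg\}
\]
in each of the following cases:
\begin{enumerate}
\item[1)] $r$ is bounded;
\item[2)] the support of $F_j$ is bounded and $r/N\to0$;
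\item[3)] the support is bounded below but not above, and \eqref{eq:upper} holds;
\item[4)] the support is bounded above but not below, and \eqref{eq:lower} holds;
\item[5)] the support is unbounded on both sides, and \eqref{eq:upper} and \eqref{eq:lower} hold.
\end{enumerate}
\end{theorem}

This contains Theorem~3 of \citet{Wang2019}, whose hypothesis $\liminf\lambda>0$ implies $1/\lambda=O_P(1)$. That theorem also assumes that the covariate distributions lie in an extreme value domain of attraction. It requires \eqref{eq:upper} and \eqref{eq:lower} for every $\epsilon$, and it accompanies each with a condition comparing the levels $1/N$ and $B/N$. Here one value of $\epsilon$ suffices, and $B$ may be any divisor of $r$. Taking $B=1$ gives the corresponding upper bound in Theorem~5 of \citet{WYS2019}.

\section{Concluding remarks}
\label{sec:conclusion}

The variance rate of divide-and-conquer IBOSS follows from comparing the range of $\lfloor N/r\rfloor$ observations with the range of all $N$. This comparison is the same for every $B$, which agrees with the weak dependence on $B$ in the simulations of \citet{Wang2019}. The eigenvalue $\lambda$ may still depend on $B$. As in the original theorem, its lower bound is a hypothesis, and the argument does not identify a best number of blocks.

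\section{Proofs}
\label{sec:proofs}

Each of the three theorems is deduced directly from \eqref{eq:ols} and the following inequality. The rows appearing in it need not have been selected.

\begin{lemma}\label{lem:pair}
Let $(u_t,v_t)$, $t=1,\dots,h$, be pairs of rows of the full data with $z_{u_tj}\ge z_{v_tj}$. Suppose that $u_1,\dots,u_h$ are distinct, with at most $r_B$ of them in any block, and that the same is true of $v_1,\dots,v_h$. Then
\[
  2S_j\ge\sum_{t=1}^h(z_{u_tj}-z_{v_tj})^2 .
\]
\end{lemma}

\begin{proof}
Write $a=\bar z_j$ and $x_+=\max(x,0)$. The function $(x-a)_+^2$ is nonnegative and nondecreasing. By (P), its sum over the selected rows of a block is at least its sum over any $r_B$ or fewer rows of that block. The same holds for the nonincreasing function $(a-x)_+^2$. These two functions add up to $(x-a)^2$, so
\[
  S_j\ge\sum_{t=1}^h\big\{(z_{u_tj}-a)_+^2+(a-z_{v_tj})_+^2\big\}
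  \ge\frac12\sum_{t=1}^h(z_{u_tj}-z_{v_tj})^2 .
\]
The last step uses $x_+^2+y_+^2\ge(x+y)^2/2$, valid when $x+y\ge0$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:det} and \ref{thm:var}}

\begin{proof}
Apply Lemma~\ref{lem:pair} to the pairs formed by the $i$-th largest and the $i$-th smallest values, $i\le r_B$. Do this once with the pairs from all the blocks, and once with the pairs from the full data. The result is
\[
  S_j\ge\frac{r_BT_j}{2}=\frac{kT_j}{4pB}.
\]
Together with \eqref{eq:ols} and $|\bm R|\ge\lambda^p$, this proves Theorem~\ref{thm:det} and the upper bound in Theorem~\ref{thm:var}.

For a positive definite matrix $\bm A$, the Cauchy--Schwarz inequality gives $(\bm A^{-1})_{ii}\ge1/A_{ii}$. With $\bm A=\cx\tp\cx$ this is the bound for the intercept. With $\bm A=\bm R$ it gives $\Var(\hat\beta_j|\cz)\ge\sigma^2/S_j$. Finally, $S_j$ is at most the sum of squares about $(z_{(1)j}+z_{(N)j})/2$, which is at most $kL_j^2/4$.
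\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Drop the index $j$, and let $z$ have distribution function $F$. Since $p/k=1/(2r)$ and $1/\lambda=O_P(1)$, by \eqref{eq:ols} it suffices to show that $rL^2/S=O_P(1)$.

Lemma~\ref{lem:pair}, applied to the single pair formed by the full data maximum and minimum, gives $2S\ge L^2$. This settles case~1.

\medskip\noindent
{\it Reduction to one group.}
In cases 2--5 we have $r/N\to0$, so $m=\lfloor N/r\rfloor\to\infty$. Every block has at least $r_Bm$ rows. Without looking at the data, choose $r_B$ disjoint groups of $m$ rows in each block, and let $W_1,\dots,W_r$ be the ranges of the covariate in these $r$ groups. Pairing the maximum and the minimum of each group in Lemma~\ref{lem:pair} gives
\begin{equation}\label{eq:groups}
  2S\ge W_1^2+\dots+W_r^2 .
\end{equation}
Let $K>0$. If $rL^2>4K^2S$, then by \eqref{eq:groups} more than $r/2$ groups have $L>KW_t$. The pairs $(L,W_t)$ all have the same distribution, so Markov's inequality yields
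\begin{equation}\label{eq:markov}
  \Prob(rL^2>4K^2S)\le2\,\Prob(L>KW_1).
\end{equation}

Put $\theta=1-\epsilon$ and fix $K>\theta^{-2}$. The hypothesis on $\lambda$ rules out a degenerate $F$, so we may fix $c$ strictly between the endpoints of its support. Let $M$ and $M'$ be the maxima of the full data and of the first group. We claim that
\begin{equation}\label{eq:claim}
  \Prob\{M-c\le K(M'-c)\}\to1,
\end{equation}
and that the same holds with $z$ and $c$ replaced by $-z$ and $-c$. Adding the two inequalities gives $\Prob(L\le KW_1)\to1$, and the theorem then follows from \eqref{eq:markov}.

\medskip\noindent
{\it A bounded tail.}
If the upper endpoint $\omega$ is finite, then $M\le\omega$ almost surely. Since $x=c+(\omega-c)/K<\omega$, we have $\Prob(M'\le x)=F(x)^m\to0$. This proves \eqref{eq:claim}.

\medskip\noindent
{\it An unbounded tail.}
Otherwise put $g_N=F^{-1}(1-1/N)$. By the definition of $F^{-1}$ and by \eqref{eq:upper},
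\begin{equation}\label{eq:g}
  g_N\to\infty,\qquad \Prob(z>g_N)\le\frac1N,\qquad
  \frac Nr\,\Prob(z\ge\theta g_N)\to\infty .
\end{equation}
For the group maximum, this gives
\[
  \Prob(M'<\theta g_N)\le\exp\{-m\,\Prob(z\ge\theta g_N)\}\to0 .
\]
For the full data maximum, fix a positive integer $C$. Since $r\ge1$, the last limit in \eqref{eq:g}, taken at sample size $CN$, shows that $\Prob(z\ge\theta g_{CN})>1/N\ge\Prob(z>g_N)$ for large $N$. This forces $\theta g_{CN}\le g_N$, and so
\[
  \Prob(M>g_N/\theta)\le\Prob(M>g_{CN})\le N\,\Prob(z>g_{CN})\le1/C .
\]
As $C$ is arbitrary, $\theta g_N\le M'\le M\le g_N/\theta$ with probability tending to one. Since $K>\theta^{-2}$ and $g_N\to\infty$, this proves \eqref{eq:claim}.

Both arguments apply to $-z$. For an unbounded lower tail take $g_N=-F^{-1}(1/N)$, which satisfies \eqref{eq:g} for $-z$ by \eqref{eq:lower}.
\end{proof}

\begin{remark}
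In case 2, and in cases 3--5 when the conditions hold for every $\epsilon$, any $K>1$ may be used. Then $W_1/L\to1$ in probability. Since $0\le W_t\le L$, the average of the ratios $W_t^2/L^2$ tends to one in mean, and \eqref{eq:groups} gives the explicit bound
\[
  \Var(\hat\beta_j|\cz)\le\{4+o_P(1)\}\frac{p\sigma^2}{k\lambda L_j^2}.
\]
\end{remark}

\begin{remark}
In Theorem~\ref{thm:main}, $N$ runs through all large integers. If the conditions are imposed only along a subsequence, the passage from $N$ to $CN$ is the only step affected, and the domain-of-attraction hypothesis of \citet{Wang2019} can replace it. For a distribution in a max-domain of attraction with infinite upper endpoint, $t\mapsto F^{-1}(1-1/t)$ is regularly varying \citep[Section~1.2]{deHaanFerreira2006}. Thus $g_{CN}=O(g_N)$ for each $C$, and the union bound gives $M=O_P(g_N)$. Treating both tails gives $L=O_P(W_1)$, and \eqref{eq:markov} with $K$ large yields the same conclusion.
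\end{remark}

\end{document}
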